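# A short proof that skip connections remove spurious minima for planar features

Claude

*Autonomous unpublished manuscript*

## Abstract

Few neural-network losses are known to be free of spurious local minima. Zimmermann, Grillo, Balakin and Loho recently proved such a result for shallow, bias-free ReLU networks with Gaussian inputs and a learned linear skip. If the teacher has positive output weights and coplanar features, and the student is no narrower, then each local minimum with non-negative output weights has zero loss. At equal widths their proof ends in a trigonometric certificate that is checked in Lean but not written out. We give a short, complete proof of the same theorem. In the plane, a locally optimal student is the least-squares fit of the teacher on each arc between its kinks. Unless the fit is exact, sliding the arcs forward at suitable speeds lowers the error on all of them at once. A single minimum principle reduces higher input dimensions to the plane.

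## 1 Introduction

The loss of a neural network is non-convex, and it can have bad local minima even when the target is a network of the same shape. For shallow ReLU networks with Gaussian inputs this was shown by Safran & Shamir (2018). Zimmermann et al. (2026) found that a learned linear skip changes the picture. Against a positive teacher whose features lie in a plane, a student of at least the same width has no spurious local minimum with non-negative output weights.

Their proof is the only one we know. It writes the loss through a closed-form kernel and studies the resulting potential with the Green function of a fourth-order operator. For equal widths it constructs a direction of negative curvature and leaves the decisive inequality to Lean. The authors report that they found no readable conventional proof of this step (their Remark 27). We ask whether the theorem can be explained by the network function alone.

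### 1.1 Our Contributions

We prove their main theorem with unchanged hypotheses and conclusion (Theorem 5), using none of their lemmas. There are three simplifications.

- *Equal widths:* Descent can be checked one arc at a time. More precisely, moving each kink of the student at speed $1/(\text{error there})^2$ lowers the least-squares error of every arc. This follows from one lemma on fitting $|\sin|$ by a sinusoid (Lemma 6). It replaces the Hessian formula, the energy identity and the certificate.
- *Interlacing:* The same lemma puts a teacher kink in every arc. This replaces the Green function and also excludes planar units of zero mass. Students with a single kink need no separate treatment (Proposition 7).
- *Reduction to the plane:* One minimum principle (Lemma 3) both confines the student to the teacher plane and handles units of zero mass in higher dimensions (Proposition 4).

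No kernel formula or computer verification is needed. The main text gives the statements and ideas, and Appendix A gives all proofs in full.

### 1.2 Related Work

**The original proof.** We keep the outline of Zimmermann et al. (2026): remove the skip, reduce to the plane, prove interlacing, and descend. Lemmas 1 and 2 and Proposition 4 restate facts from their paper. Steps 7.1 and 7.2 adapt their propagation between neighboring gaps and their separation of colliding units (their Lemmas 20 and 21). Equation (1) below was suggested by their identity for stretches and shears. The monotone function in (5) also occurs in their certificate, as do the reciprocal errors at the kinks. Absorbing the odd part of the ReLU into a linear term goes back to Zhou et al. (2021).

**Splines with free knots.** Least-squares fits between movable knots are a classical tool in approximation theory. Barrow et al. (1978) and Chow (1982) use them to study uniqueness of best approximations to smooth functions. We borrow this viewpoint, with sinusoids in place of polynomials and a target that has kinks.

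**Harmonic losses.** Panigrahy et al. (2018) and Laurent & von Brecht (2018) use harmonicity to restrict the local minima of other network losses. Lemma 3 is in the same spirit.

## 2 Preliminaries

Let $X\sim\mathcal N(0,I_d)$. A *skip network* of width $n\ge1$ is a function
$$F_{b,s,w}(x)=\langle b,x\rangle+\sum_{i=1}^n s_i[\langle w_i,x\rangle]_+,\qquad (b,s,w)\in\mathbb R^d\times\mathbb R^n\times(\mathbb S^{d-1})^n .$$
Its $i$-th *unit* has *mass* $s_i$ and *direction* $w_i$. For a fixed teacher $F_{b^{\mathbf t},t,v}$ of width $m$, the *skip loss* is
$$\mathscr L_{\rm skip}(b,s,w)=\tfrac12\,\mathbb E\big[(F_{b,s,w}(X)-F_{b^{\mathbf t},t,v}(X))^2\big].$$
As in the original theorem, local minima are taken in the whole parameter space, so nearby competitors may have negative masses. An *exact fit* is a parameter of zero loss.

We work with the even parts of the networks. Define the *error* $h$ and the *centered loss* $\mathscr L$ by
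$$f(x)=\sum_i s_i|\langle w_i,x\rangle|,\qquad g(x)=\sum_k t_k|\langle v_k,x\rangle|,\qquad h=g-f,\qquad \mathscr L(s,w)=\mathbb E[h(X)^2].$$

**Lemma 1 (Removing the skip).** *If $(b,s,w)$ is a local minimum of $\mathscr L_{\rm skip}$, then $(s,w)$ is a local minimum of $\mathscr L$, and $\mathscr L_{\rm skip}(b,s,w)=\frac18\mathscr L(s,w)$.*

The correlation of the error with a test unit is
$$C(y)=\mathbb E\big[h(X)\,|\langle y,X\rangle|\big],\qquad y\in\mathbb R^d .$$
It is even and continuous. For $y\ne0$, dominated convergence gives $\nabla C(y)=\mathbb E[h(X)\operatorname{sgn}(\langle y,X\rangle)X]$.

**Lemma 2 (First-order conditions).** *At a local minimum of $\mathscr L$ we have $\nabla C(w_i)=0$ for all $i$. If $s_i=0$, then $C$ vanishes on a neighborhood of $w_i$.*

Both lemmas are proved in Appendix A.1.

## 3 Properties of Local Minima

Suppose the teacher ignores the last input coordinate. Then it is unchanged by the maps
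$$M_yx=(x_1,\dots,x_{d-1},\langle y,x\rangle),\qquad y\in\mathbb R^d,\ y_d>0,$$
while $f\circ M_y$ is another student of the same width. Along this family the loss behaves like a harmonic function.

**Lemma 3 (Minimum principle).** *Let $R\colon\mathbb R^d\to\mathbb R$ be continuous, with $R(\lambda x)=\lambda^2R(x)$ for $\lambda\ge0$. If $\Psi(y)=\mathbb E[R(M_yX)]$ has a local minimum in the half-space $\{y_d>0\}$, then it is constant on that half-space.*

**Proposition 4 (Reduction to the plane).** *Let $d\ge3$, let the teacher directions lie in a two-dimensional subspace $P$, and let $(s,w)$ be a local minimum of $\mathscr L$ with non-negative masses.*

*(a) If $s_i>0$, then $w_i\in P$.*

*(b) If some $s_i=0$, then $(s,w)$ is an exact fit.*

The proof (Appendix A.2) applies Lemma 3 twice, to $R=h^2$ and to $R(x)=h(x)|x_d|$.

## 4 Benign Loss Landscape for Coplanar Teacher Networks

**Theorem 5 (Main result; Theorem 10 of Zimmermann et al., 2026).** *Let $d\ge1$ and $n\ge m$. Suppose that all $t_k>0$ and $\dim\operatorname{span}\{v_k\}\le2$, with $b^{\mathbf t}$ arbitrary. If $(b,s,w)$ is a local minimum of $\mathscr L_{\rm skip}$ and all $s_i\ge0$, then $\mathscr L_{\rm skip}(b,s,w)=0$.*

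By the previous sections, the essential case is the centered loss with $d=2$. There we regard $f,g,h$ as $\pi$-periodic functions of the angle $\gamma$ of the input $e(\gamma)=(\cos\gamma,\sin\gamma)$. Writing $w_i=e(\theta_i+\frac\pi2)$ and $v_k=e(\beta_k+\frac\pi2)$ gives
$$f(\gamma)=\sum_i s_i|\sin(\gamma-\theta_i)|,\qquad g(\gamma)=\sum_k t_k|\sin(\gamma-\beta_k)|,\qquad \mathscr L=\frac2\pi\int_0^\pi h^2 .$$
The points of $\theta_i+\pi\mathbb Z$ are the *student knots*, and those of $\beta_k+\pi\mathbb Z$ are the *teacher knots*. A *sinusoid* is a linear combination of $\cos$ and $\sin$. The *fit* of a function on $[a,b]$ is its orthogonal projection onto the sinusoids in $L^2[a,b]$.

**Lemma 6 (Fitting one kink).** *Let $p,q>0$ with $p+q\le\pi$. Let $r$ be $|\sin|$ minus its fit on $[-p,q]$, and put $A=r(-p)$ and $B=r(q)$. Then $A,B>0$, and $A/B$ is strictly increasing in $q$ and strictly decreasing in $p$.*

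So the fit lies below the target at both ends, and moving either end to the right shifts the balance of the errors toward the left end.

**Proposition 7 (The planar case).** *Let $d=2$ and $n\ge m$, and let all $t_k>0$. Then every local minimum of $\mathscr L$ with non-negative masses is an exact fit.*

The proof (Appendix A.3) starts from Lemma 2, which says that $f$ is the fit of $g$ on each gap between student knots. If $h\not\equiv0$, positivity in Lemma 6 gives $f<g$ at every student knot and a teacher knot in every gap. Two units cannot share a knot, since separating them would raise $f$ toward $g$. As $n\ge m$, each gap therefore holds exactly one teacher knot.

Now slide the gaps to the right. Per unit of displacement, a gap sheds squared error $A^2$ at its left end and gains $B^2$ at its right end. The speeds $1/h(\theta_j)^2$ balance these rates initially in all gaps. From then on $A/B$ grows, so every gap sheds more than it gains. The new fits can be joined into a network without increasing the error.

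## 5 Conclusion and Limitations

The theorem rests on a minimum principle and on the least-squares fit of a single kink. The first does not depend on the rank of the teacher. The second is applied through the cyclic order of the knots, so the higher-rank conjecture of Zimmermann et al. (2026) is not settled here. We have not formalized the proof in Lean.

## A Proofs

### A.1 Auxiliary Lemmas

**Proof of Lemma 1.** Since $[z]_+=\frac12|z|+\frac12z$, the student minus the teacher equals $\langle u,\cdot\rangle-\frac12h$, where
$$u=b-b^{\mathbf t}+\tfrac12\Big(\sum_is_iw_i-\sum_kt_kv_k\Big).$$
Odd and even functions of $X$ are orthogonal, so $\mathscr L_{\rm skip}=\frac12\|u\|^2+\frac18\mathscr L(s,w)$. The map $(b,s,w)\mapsto(u,s,w)$ is a homeomorphism. Hence at a local minimum $u=0$, and $(s,w)$ locally minimizes $\mathscr L$. ∎

**Proof of Lemma 2.** Replace the $i$-th term of $f$ by $\sigma|\langle y,x\rangle|$, with $(\sigma,y)\in\mathbb R\times\mathbb R^d$ near $(s_i,w_i)$. This is the nearby unit $(\sigma\|y\|,y/\|y\|)$, so the loss does not decrease.

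The gradient of the loss in $y$ at $(s_i,w_i)$ is $-2s_i\nabla C(w_i)$, which settles the case $s_i\ne0$. If $s_i=0$, the loss changes by $\sigma^2\|y\|^2-2\sigma C(y)$. This is non-negative for small $\sigma$ of both signs, so $C(y)=0$ for all $y$ near $w_i$. ∎

### A.2 Properties of Local Minima

**Proof of Lemma 3.** Writing out the density of $M_yX$ and integrating over the radius gives
$$\Psi(y)=\frac{c_d}{y_d}\int_{\mathbb S^{d-1}}R(\xi)\,\|M_y^{-1}\xi\|^{-d-2}\,d\xi$$
for a constant $c_d$. The factor multiplying $R$ is real analytic in $(y,\xi)$, and the sphere is compact. So $\Psi$ is real analytic on the half-space, and its derivatives at each point depend continuously on $R|_{\mathbb S^{d-1}}$ in the uniform norm.

We claim that
$$y_d\,\Delta\Psi=d\cdot\partial_d\Psi. \tag{1}$$
By uniform approximation we may assume that $R$ is smooth away from $0$. Then $Y=(\partial_d^2R)(M_yX)$ is bounded and depends only on $X/\|X\|$, so it is independent of $\|X\|$. Differentiating under the expectation gives
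$$\Delta\Psi=\mathbb E[\|X\|^2Y]=d\,\mathbb E[Y],\qquad \partial_d\Psi=\mathbb E[X_d\,(\partial_dR)(M_yX)]=y_d\,\mathbb E[Y],$$
where the last step is Gaussian integration by parts in $X_d$. This proves (1).

Suppose $\Psi$ is not constant. By analyticity, its Taylor series at the local minimum has a first non-zero homogeneous term $H$ of degree $k\ge1$. Minimality gives $H\ge0$, so $k\ge2$. The terms of degree $k-2$ in (1) give $\Delta H=0$. The mean of $H$ over the unit sphere is therefore $H(0)=0$, which forces $H=0$, a contradiction. ∎

**Proof of Proposition 4.** Let $\nu$ be any unit vector orthogonal to $P$. Choose orthonormal coordinates with $\nu=(0,\dots,0,1)$, so that $M_\nu$ is the identity.

(a) Take $R=h^2$. Since $g\circ M_y=g$, the value $\Psi(y)$ is the loss of the student $f\circ M_y=\sum_is_i|\langle M_y^\top w_i,\cdot\rangle|$. Its masses and directions tend to $(s,w)$ as $y\to\nu$. So $\Psi$ has a local minimum at $\nu$ and is constant by Lemma 3. By dominated convergence,
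$$0=\lim_{\lambda\to\infty}\frac{\Psi(\lambda\nu)}{\lambda^2}=\lim_{\lambda\to\infty}\mathbb E\big[h(X_1/\lambda,\dots,X_{d-1}/\lambda,X_d)^2\big]=h(\nu)^2=\Big(\sum_is_i|\langle w_i,\nu\rangle|\Big)^2 .$$
All masses are non-negative, so $w_i\perp\nu$ whenever $s_i>0$. As $\nu\perp P$ was arbitrary, these $w_i$ lie in $P$.

(b) By (a), $h$ does not depend on $x_d$. For $R(x)=h(x)|x_d|$ we therefore have $\Psi=C$. By Lemma 2 and evenness, $C$ vanishes on a non-empty open subset of $\{y_d>0\}$. By Lemma 3 it vanishes on the whole half-space, and hence everywhere by evenness and continuity. Thus $\mathscr L=\sum_kt_kC(v_k)-\sum_is_iC(w_i)=0$. ∎

### A.3 Benign Loss Landscape for Coplanar Teacher Networks

**Proof of Lemma 6.** Put $l=p+q$. The function $r$ is continuous, solves $r''+r=0$ on each side of $0$, and has a slope jump of $2$ at $0$. The test function $\chi(\gamma)=(\gamma+p)\sin(q-\gamma)$ vanishes at both ends. Moreover, $\chi''+\chi=-2\cos(q-\gamma)$ is a sinusoid, so it is orthogonal to $r$. Integrating by parts twice gives
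$$0=\int_{-p}^q r\,(\chi''+\chi)=B\chi'(q)-A\chi'(-p)+2\chi(0).$$
This identity and its mirror image read
$$lB+A\sin l=2p\sin q,\qquad lA+B\sin l=2q\sin p. \tag{2}$$
Hence $(l^2-\sin^2l)A=2(q\cdot l\sin p-\sin q\cdot p\sin l)$. This is positive, because $q>\sin q>0$ and $l\sin p>p\sin l\ge0$. By symmetry $B>0$.

For the monotonicity, define on $(0,\pi]$
$$T(x)=\frac{x-\sin x}{x+\sin x},\qquad\text{so that}\qquad \frac{\sin x}{x}=\frac{1-T(x)}{1+T(x)}. \tag{3}$$
Note that $0<T<1$ on $(0,\pi)$. Subtracting and adding the equations (2) gives
$$W:=\frac{A-B}{A+B}=\frac1{T(l)}\cdot\frac{q\sin p-p\sin q}{q\sin p+p\sin q}=\frac1{T(l)}\cdot\frac{T(q)-T(p)}{1-T(p)T(q)}. \tag{4}$$
The ratio $A/B$ increases strictly with $W$, and exchanging $p$ and $q$ negates $W$. So it suffices to show that $W$ increases strictly with $q$. Differentiating (3),
$$\frac{T'(x)}{T(x)}=\frac{2}{x+\sin x}\cdot\frac{\sin x-x\cos x}{x-\sin x}. \tag{5}$$
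The second factor equals $\int_0^xz\sin z\,dz\big/\int_0^x(1-\cos z)\,dz$. This is the average over $[0,x]$, with weight $1-\cos z$, of the decreasing function $z\cot(z/2)$. So both factors in (5) are positive and decreasing. Consequently $T$ is strictly increasing, and $T(q)/T(p+q)$ increases with $q$.

Now write (4) as
$$-W=\frac1{T(l)}\cdot\frac{T(p)-T(q)}{1-T(p)T(q)}\quad(q\le p),\qquad W=\frac{T(q)}{T(l)}\cdot\frac{1-T(p)/T(q)}{1-T(p)T(q)}\quad(q\ge p).$$
All four factors are non-negative. The first two decrease strictly with $q$, and the last two increase strictly with $q$. ∎

**Proof of Proposition 7.** Let $(s,w)$ be a local minimum with non-negative masses, and suppose that $h\not\equiv0$.

**Step 7.1 (Every gap contains a teacher knot).** In polar coordinates,
$$\nabla C\big(e(\theta+\tfrac\pi2)\big)=\frac2\pi\int_\theta^{\theta+\pi}h(\gamma)e(\gamma)\,d\gamma .$$
Let $Z$ be the $\pi$-periodic set of all $\theta$ at which this vanishes. By Lemma 2, $Z$ contains the student knots, and it contains an interval if some mass is zero.

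Take any $\pi$-periodic set $\Theta\subseteq Z$ that is finite modulo $\pi$ and contains the student knots. Let $a<b$ be consecutive points of $\Theta$, so that $b-a\le\pi$. Since $he$ changes sign under a shift by $\pi$,
$$2\int_a^bhe=\int_a^{a+\pi}he-\int_b^{b+\pi}he=0 .$$
As $f$ is a sinusoid on $[a,b]$, it is the fit of $g$ there.

Fitting is linear, so on $[a,b]$ the error $h$ is the sum of the fitting errors of the teacher units. A unit with no knot in $(a,b)$ contributes zero. Any other unit contributes a positive amount at both ends, by Lemma 6. So there are two kinds of gap:

- $(a,b)$ contains a teacher knot, and $h(a),h(b)>0$;
- $(a,b)$ contains no teacher knot, and $h\equiv0$ on $[a,b]$.

Adjacent gaps have a common endpoint and must be of the same kind. As $h\not\equiv0$, all gaps are of the first kind. Thus $h>0$ on $\Theta$, and $\Theta$ has at most $m$ points modulo $\pi$. This holds for every choice of $\Theta$, so $Z$ contains no interval, and all masses are positive. From now on let $\Theta$ be the set of student knots.

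**Step 7.2 (No two student units share a knot).** Suppose units $i\ne j$ share a knot, which we may rotate to $0$. For small $\varepsilon>0$, replace their sum $(s_i+s_j)|\sin\gamma|$ by the two nearby units
$$|s_i\sin\gamma+\varepsilon\cos\gamma|+|s_j\sin\gamma-\varepsilon\cos\gamma| .$$
By the triangle inequality, $f$ rises by an amount in $[0,2\varepsilon]$. The rise is $2\varepsilon$ at $\gamma=0$, and it is zero wherever $\min(s_i,s_j)|\sin\gamma|\ge\varepsilon$. Since $h(0)>0$, for small $\varepsilon$ we have $h>2\varepsilon$ wherever $f$ changes. So the loss strictly decreases, a contradiction.

There are therefore $n\ge m$ gaps per period, each containing a teacher knot, while each of the $m$ teacher units has one knot per period. Hence $n=m$. Permuting units and reversing directions are symmetries of $\mathscr L$, so we may assume
$$\theta_1<\beta_1<\theta_2<\dots<\theta_n<\beta_n<\theta_1+\pi .$$
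Extend the indices to $\mathbb Z$, so that adding $n$ to an index adds $\pi$ to the knot and keeps the mass.

**Step 7.3 (Sliding lowers the error on every gap).** For small $\tau\ge0$ put
$$\theta_j(\tau)=\theta_j+\frac{\tau}{h(\theta_j)^2},\qquad I_j(\tau)=[\theta_j(\tau),\theta_{j+1}(\tau)],\qquad E_j(\tau)=\int_{I_j(\tau)}(g-\varphi_j^\tau)^2,$$
where $\varphi_j^\tau$ is the fit of $g$ on $I_j(\tau)$. Let $A_j(\tau)$ and $B_j(\tau)$ be the values of $g-\varphi_j^\tau$ at the left and right ends of $I_j(\tau)$. By Step 7.1, $\varphi_j^0=f$ on $I_j(0)$, so $A_j(0)=h(\theta_j)$ and $B_j(0)=h(\theta_{j+1})$.

The normal equations show that $\varphi_j^\tau$ is $C^1$ in $\tau$. Its $\tau$-derivative is a sinusoid and hence orthogonal to $g-\varphi_j^\tau$ on $I_j(\tau)$. So only the endpoints contribute to the derivative of $E_j$:
$$E_j'(\tau)=\frac{B_j(\tau)^2}{B_j(0)^2}-\frac{A_j(\tau)^2}{A_j(0)^2}.$$

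On $I_j(\tau)$, the teacher equals $t_j|\sin(\cdot-\beta_j)|$ plus a sinusoid. Thus Lemma 6 applies with $p=\beta_j-\theta_j(\tau)$ and $q=\theta_{j+1}(\tau)-\beta_j$. We pass from time $0$ to time $\tau>0$ by first decreasing $p$ and then increasing $q$, which keeps $p+q\le\pi$. The lemma gives $A_j(\tau)/B_j(\tau)>A_j(0)/B_j(0)>0$, and so $E_j'(\tau)<0$. Therefore, for all small $\tau>0$,
$$\sum_{j=1}^nE_j(\tau)<\sum_{j=1}^nE_j(0)=\int_0^\pi h^2 . \tag{6}$$

**Step 7.4 (Joining the fits into a network).** We place the new knots where neighboring fits cross. Since $\varphi_j^0-\varphi_{j-1}^0=2s_j\sin(\cdot-\theta_j)$ with $s_j>0$, we can write
$$\varphi_j^\tau-\varphi_{j-1}^\tau=2\tilde s_j\sin(\cdot-\tilde\theta_j),\qquad (\tilde s_j,\tilde\theta_j)\to(s_j,\theta_j)\ \text{ as }\tau\to0 .$$
Periodicity of $g$ gives $\varphi_{j+n}^\tau=-\varphi_j^\tau$, so $\tilde s_{j+n}=\tilde s_j$ and $\tilde\theta_{j+n}=\tilde\theta_j+\pi$. The nearby student $\tilde f=\sum_{i=1}^n\tilde s_i|\sin(\cdot-\tilde\theta_i)|$ can thus be summed over any $n$ consecutive indices. On $[\tilde\theta_j,\tilde\theta_{j+1}]$ the sines with $j-n<i\le j$ are non-negative, so there
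$$\tilde f=\frac12\sum_{i=j-n+1}^{j}(\varphi_i^\tau-\varphi_{i-1}^\tau)=\frac12(\varphi_j^\tau-\varphi_{j-n}^\tau)=\varphi_j^\tau .$$

Any point $\gamma\in I_j(\tau)$ outside this interval lies between $\theta_i(\tau)$ and $\tilde\theta_i$, for $i=j$ or $i=j+1$. At such a point $\tilde f$ equals the neighboring fit, so
$$\tilde f(\gamma)-\varphi_j^\tau(\gamma)=2\tilde s_i|\sin(\gamma-\tilde\theta_i)|\ge0 .$$
As $\tau\to0$, these points tend to $\theta_i$, where $f<g$, and $\tilde f\to f$ uniformly. For small $\tau$ they therefore satisfy $\varphi_j^\tau(\gamma)\le\tilde f(\gamma)<g(\gamma)$.

Hence $|g-\tilde f|\le|g-\varphi_j^\tau|$ on all of $I_j(\tau)$. The intervals $I_1(\tau),\dots,I_n(\tau)$ tile one period, so (6) gives
$$\int_0^\pi(g-\tilde f)^2\le\sum_{j=1}^nE_j(\tau)<\int_0^\pi h^2$$
for all small $\tau>0$. This contradicts local minimality. ∎

**Proof of Theorem 5.** By Lemma 1, $(s,w)$ is a local minimum of $\mathscr L$, and it suffices to show that $\mathscr L(s,w)=0$.

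For $d=1$ we have $\mathscr L=(\sum_kt_k-\sum_is_i)^2$, which vanishes wherever $\partial_{s_1}\mathscr L=0$. The case $d=2$ is Proposition 7.

For $d\ge3$, choose a two-dimensional subspace $P$ containing the teacher directions. By Proposition 4 we may assume that all $s_i>0$ and all $w_i\in P$. Then $(s,w)$ is also a local minimum among students with directions in $P$. For these students $\mathscr L$ is the planar loss, because the projection of $X$ onto $P$ is a standard Gaussian. Proposition 7 gives $\mathscr L(s,w)=0$. ∎
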